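\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal{C}}

\title{Temporal Fair Division under Identical Days:\\ Envy-Freeness up to a Constant Number of Goods without Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study temporal fair division under identical days: the same $m$ indivisible goods arrive in each of $T$ rounds, the $n$ agents have additive valuations known in advance, and the cumulative allocation must be fair after every round. Choi and Li obtain envy-freeness up to one good in this setting by delaying goods for about $n/2$ rounds.

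We prove that envy stays bounded with no delay at all. There is an absolute constant $k$ such that every identical days instance has an allocation, computable in polynomial time, that is envy-free up to $k$ goods after every round. The constant is large, but it does not depend on $n$, $m$, $T$ or the valuations. We also prove that numerical values are needed for this guarantee: a deterministic rule that sees only rankings and has a scheduling buffer of size $r$ requires $k=\Omega(\log(n/r))$. Whether $k=1$ is attainable without scheduling remains open.
\end{abstract}

\section{Introduction}
Many resources are divided again and again among the same people. A hospital fills the same shifts every week, and a food bank distributes the same delivery every morning. Over $n$ rounds, a rotation gives each of $n$ agents one copy of everything. When $n$ is large, this is of little comfort to an agent who is far behind today. Temporal fair division therefore asks that the goods received so far be fairly divided after every round \citep{he2019,elkind2025,cookson2025}.

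The standard target is temporal envy-freeness up to one good (TEF1). For arbitrary arrivals it can fail with three agents \citep{he2019}. Under \emph{identical days}, where every round brings the same goods, its existence is open \citep{cookson2025}. \citet{choi2026} approach the question through scheduling, and obtain TEF1 when goods may wait in a buffer of $n/2$ rounds. This delay grows with the population. Without delay, we know of no earlier bound on the number of goods that must be removed to eliminate envy that is independent of the size of the instance.

A bound on the \emph{value} of the envy does not give such a guarantee. Suppose that three agents share one diamond and many stones per day, and rotate among the diamond, all the stones, and nothing. If the diamond is worth more than the stones together, nobody's envy ever exceeds one diamond. Yet after the first day, every stone must be removed to satisfy the agent with nothing. An agent who waits for a scarce good must be supplied with lesser goods in the meantime, and which goods count as scarce changes as copies accumulate.

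This leads to our research question: \textit{under identical days, can envy be kept within a constant number of goods, for any number of agents, without delaying anything?}

\subsection{Main Results}
Table~\ref{tab:results} compares our results with earlier ones. TEF$k$ means that after every round, the envy of any agent towards another disappears when at most $k$ goods are removed from the envied bundle.
\begin{itemize}
\item \textbf{Allocations without Scheduling.} There is an absolute constant $k$ such that every identical days instance with additive valuations has a TEF$k$ allocation, and one can be computed in polynomial time (Theorem~\ref{thm:main}). The goods removed from a bundle can be the same for all agents who envy it. Our constant is large and is not optimized.
\item \textbf{Allocations with Scheduling.} A deterministic rule that sees only the agents' rankings and uses a buffer of size $r$ needs $k=\Omega(\log(n/r))$ (Theorem~\ref{thm:ordinal}). Thus a constant $k$ requires a buffer linear in $n$ if only rankings are known, and no delay if values are known.
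\end{itemize}

\begin{table}[ht]
\small\centering
\caption{Guarantees under identical days with additive valuations. A buffer of $r=1$ means no scheduling.}
\label{tab:results}
\begin{tabular}{|l|c|l|l|}
\hline
Restriction & Buffer & Guarantee & Source\\
\hline
$n=2$ & $r=1$ & TEF1 & \citet{he2019}\\
$T=2$ & $r=1$ & TEF1 & \citet{elkind2025}\\
$T=3$ and $m=n$ & $r=1$ & TEF1 & \citet{choi2026}\\
None & $r\ge n/2$ & TEF1 & \citet{choi2026}\\
None & $r=1$ & TEF$\lceil m/2\rceil$ & \citet{choiteh2026}\\
None & $r=1$ & $\frac1{n-1}$-approximate TEF1 & \citet{chen2026}\\
\hline
None & $r=1$ & TEF$k$ with $k=O(1)$ & Theorem~\ref{thm:main}\\
Deterministic ordinal rules & $r\le n/4$ & $k=\Omega(\log(n/r))$ is necessary & Theorem~\ref{thm:ordinal}\\
\hline
\end{tabular}
\end{table}

\subsection{Related Works}
\citet{he2019} and \citet{elkind2025} study TEF1 for arbitrary arrivals and give positive results for two agents and for restricted valuations. \citet{chen2026} achieves temporal proportionality up to one good together with a $1/(n-1)$ approximation of TEF1. \citet{choiteh2026} bound the number of removed items by half the number of item types, rounded up. For repeated goods and any number of agents, \citet{igarashi2024} and \citet{cookson2025} give guarantees within single rounds or at the end of the horizon. \citet{adams2026} consider $n$ repeated items, one per agent per day, and ordinal proportionality up to $c$ items after every day. They report a preliminary bound of $c=O(\log n)$ and ask whether a constant suffices.

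Our proof draws on market equilibria \citep{eisenberg1959}, their rounding \citep{lenstra1990,barman2019}, and fair division with subsidies \citep{halpern2019,brustle2020}. There is no money in our model, so every subsidy has to be paid in goods.

\section{Preliminaries}
Let $N=[n]$ be the set of agents. In each round $t\in[T]$ a set $O_t$ of goods arrives. Agent $i$ has a nonnegative additive valuation $v_i$, and the whole instance is known in advance. Every good must be allocated, and allocations are irrevocable. With a \emph{scheduling buffer} $r$, a good of $O_t$ is allocated in one of the rounds $t,\dots,t+r-1$. We write $A_i^t$ for the bundle of agent $i$ after round $t$.

\begin{definition}[Identical Days]
An instance has identical days if there is a set $G$ of $m$ types such that each $O_t$ consists of one copy of each type, and each agent $i$ values all copies of type $g$ at $v_i(g)$.
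\end{definition}

\begin{definition}[Temporal Envy-Freeness Up to $k$ Goods (TEF$k$)]
An allocation is TEF$k$ if for all $t\in[T]$ and $i,j\in N$ there is a set $X\subseteq A_j^t$ with $|X|\le k$ and $v_i(A_i^t)\ge v_i(A_j^t\setminus X)$.
\end{definition}

We treat a bundle, integral or fractional, as a nonnegative vector indexed by $G$. We write $g\in X$ if $X(g)>0$, and $|X|=\sum_gX(g)$. Values and prices extend linearly to bundles. Inequalities, floors and ceilings of vectors are taken coordinatewise.

\section{Commonly Used Fair Division Algorithms}

\subsection{Round-Robin}
In Round-Robin (RR), the agents take turns in a fixed cyclic order, each picking her favorite remaining good. The usual analysis \citep{caragiannis2019} shows that nobody envies agent $j$ once $j$'s first pick is removed.

\subsection{Allocation with Subsidies}
\begin{theorem}[\citealp{brustle2020}]\label{thm:subsidy}
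Suppose that $n$ agents have additive valuations $\tilde v_i$ over $q$ items, with all item values in $[0,1]$. One can compute in polynomial time an allocation $(Z_1,\dots,Z_n)$ of all items and subsidies $\pi\in[0,1]^n$ such that every agent gets at most $\lceil q/n\rceil$ items and $\tilde v_i(Z_i)+\pi_i\ge\tilde v_i(Z_j)+\pi_j$ for all $i,j$.
\end{theorem}

\subsection{Market Equilibria}
Assume that all values are positive. Given \emph{rates} $\rho\in\mathbb R_{>0}^n$, the \emph{price} of type $g$ is $p(g)=\max_iv_i(g)/\rho_i$. The type is \emph{tight} for the agents who attain the maximum. Thus $v_i(X)\le\rho_i\,p(X)$ for every bundle $X$, with equality if all types in $X$ are tight for $i$.

\begin{definition}[Currency]
A currency $c=(\rho,x)$ consists of rates $\rho$ and fractional bundles $x_1,\dots,x_n$, called baskets, such that each $x_i$ has price $1$ and contains only types that are tight for $i$. We denote its rates, baskets and prices by $\rho^c$, $x^c$ and $p^c$.
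\end{definition}

A currency is an equilibrium of a linear Fisher market with unit budgets. Hence for every nonzero supply $y\ge0$ there is a currency with $\sum_ix_i=y$ \citep{eisenberg1959}, and it can be computed in polynomial time \citep{devanur2008}. We need the following form of resource monotonicity \citep[cf.][]{segal2019}.

\begin{lemma}\label{lem:monotone}
If $(\rho,x)$ and $(\rho',x')$ are currencies with $\sum_ix_i'\le\lambda\sum_ix_i$, then $\rho'\le\lambda\rho$.
\end{lemma}
\begin{proof}
Let $\mu=\max_i\rho_i'/\rho_i$, let $I$ be the set of maximizers, and let $U$ be the set of types in the baskets $x_i'$ with $i\in I$. Every $g\in U$ has $p'(g)\le p(g)/\mu$. If also $g\in x_j$, then $p(g)\rho_j/\rho_j'=v_j(g)/\rho_j'\le p(g)/\mu$, so $j\in I$. Therefore
\[
|I|\le\sum_{g\in U}p'(g)\sum_ix_i'(g)\le\frac\lambda\mu\sum_{g\in U}p(g)\sum_ix_i(g)\le\frac\lambda\mu|I|.\qedhere
\]
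\end{proof}

\subsection{Earliest Deadline First}
The next lemma is a weighted variant of the chairman assignment of \citet{tijdeman1980}.

\begin{lemma}\label{lem:edf}
Consider finitely many streams, where stream $s$ has $n_s\ge1$ items of weight $q_s>0$. Suppose that any two weights are within a factor $2$, and let $W=\sum_sn_sq_s$. One can give each item a time in $(0,1]$ such that, for every $\theta\in[0,1]$, the items with time at most $\theta$ have total weight in $[\theta W-\max_sq_s,\ \theta W]$, and the number of them in stream $s$ is within $3$ of $\theta n_s$.
\end{lemma}
\begin{proof}
Regard item $\ell$ of stream $s$ as a job with length $q_s/W$, release time $(\ell-1)/n_s$ and deadline $\ell/n_s$. Whenever a single machine is free, it runs a released job with the earliest deadline to completion. The time of an item is its completion time.

If jobs of total length $\theta<1$ are complete, some stream has completed at most $\theta n_s$ jobs, so its next job is released by time $\theta$. Hence the machine never idles, which gives the claim on weights. By the release times, at most $\theta n_s+1$ jobs of stream $s$ are complete at time $\theta$.

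Now take a job $J$ of stream $s$ with deadline $\delta$. Let $J'$ be the last job before $J$ with a deadline later than $\delta$, and let $J'$ start at time $\theta'$. All jobs after $J'$, up to and including $J$, are released after $\theta'$ and are due by $\delta$. Each stream $s'$ has at most $(\delta-\theta')n_{s'}$ such jobs, so their total length is at most $\delta-\theta'$. The length of $J'$ is at most $2q_s/W\le2/n_s$. Thus $J$ is complete by $\delta+2/n_s$. If there is no such $J'$, the same count shows that $J$ is complete by $\delta$. So at least $\theta n_s-3$ jobs of stream $s$ are complete at time $\theta$.
\end{proof}

\section{Temporal Fair Division without Scheduling}
Throughout this section, $r=1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $k$ such that every identical days instance with nonnegative additive valuations has a TEF$k$ allocation without scheduling. Moreover, the goods removed from $A_j^t$ can be chosen independently of the envious agent. For rational values, the allocation can be computed in time polynomial in $n$, $m$, $T$ and the encoding length of the values.
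\end{theorem}

We fix a large integer constant $H\ge16$ and put $K=H^2$ and $\tau_e=2^eH$. \emph{Constants hidden by $O(\cdot)$ are absolute and, in particular, do not depend on $H$.} Rounds $1,\dots,H$ form the \emph{opening}. For $e\ge0$, \emph{phase $e$} consists of the $\tau_e$ rounds $\tau_e+1,\dots,\tau_{e+1}$.

Intuitively, we divide the goods into \emph{anchors} and \emph{regular} goods. Before a phase begins, every agent holds $H^2$ anchors that she likes at least as much as any regular good of that phase. We keep her envy over the regular goods below the value of $O(H)$ such anchors. She can therefore absorb this envy once the best anchors of the other agent are removed.

The difficulty is that rounding costs a few goods in every phase, and the number of phases is unbounded. We carry these errors forward as credits. A credit in an old currency is converted into a new one at a quadratic cost, as in a quadratic scoring rule \citep{brier1950}. The loss is then of second order, and the losses are summable provided that rates do not jump. Equilibrium rates for the whole supply can jump, so we maintain a slowly changing currency, the \emph{ledger}, on part of the supply. The rest is cut into lots and allocated with subsidies, which the ledger pays.

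We begin with three simplifications. By adding rounds, assume $T=\tau_E$ for some $E\ge1$. By adding types of value zero, assume $m>(2K+2)n$. Finally, assume that each agent's values for the types are positive and distinct. For rational values, scale them to integers and replace the value $v$ of the $\ell$-th type by $(m^2T+1)v+\ell$. This preserves every strict comparison of bundles, so a solution of the new instance solves the old one. The case of real values follows by a limit, since there are finitely many allocations and choices of removed goods.

\subsection{Anchors}\label{sec:anchors}
We choose the anchors backwards in time. A different reverse sweep is used by \citet{chen2026}, and our splitting step is related to the two-coloring in Theorem~5 of \citet{choi2026}. For $e=E,\dots,0$ we construct integral bundles $S_i^e$ and the remainder $w^e=\tau_e\mathbf 1-\sum_iS_i^e\ge0$ such that
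\begin{equation}\label{eq:invariant}
2K\le|S_i^e|\le2K+2,\qquad v_i(g)\ge v_i(h)\ \text{ whenever }g\in S_i^e\text{ and }h\in w^e.
\end{equation}
To obtain $S^E$, start with $\tau_E$ copies of each type and let each agent pick her favorite remaining copy $2K$ times. Since $m>(2K+2)n$, the copies never run out, here or below. Given $S^{e+1}$, we take two steps.

\medskip\noindent\textbf{Splitting.}
Call $g$ \emph{odd} if $w^{e+1}(g)$ is odd. As $\tau_{e+1}$ is even, every odd type is held by some agent. By \eqref{eq:invariant} and distinctness of values, each agent holds at most one type of $w^{e+1}$. So there are at most $n$ odd types, and their holders are distinct. Set aside one held copy of each odd type.

The other held copies are the edges of a bipartite multigraph between agents and types, in which every type has even degree. Decompose the edges into cycles and paths so that each odd-degree vertex ends exactly one path and no other vertex ends any. Color each cycle and path alternately red and blue. Let $P_i^e$ consist of $i$'s red copies and her set-aside copy, if any. Let $Q_i^e$ consist of her blue copies. Then $S_i^{e+1}=P_i^e+Q_i^e$ and $K\le|P_i^e|\le K+2$. Moreover,
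\[
u^e:=\tau_e\mathbf 1-\sum_iP_i^e=\lfloor w^{e+1}/2\rfloor,\qquad
s^e:=\tau_e\mathbf 1-\sum_iQ_i^e=\lceil w^{e+1}/2\rceil .
\]

\noindent\textbf{Refilling.}
From the supply $u^e$, choose bundles $B_i^e$ of $16H$ copies each that maximize $\sum_{i,g}B_i^e(g)\ln v_i(g)$. Then let each agent pick her favorite remaining copy $K-16H$ times. Let $F_i^e$ be the $K$ copies that $i$ obtains in this step, and put $S_i^e=P_i^e+F_i^e$. No agent prefers a remaining copy to a copy in $F_i^e$, and every type of $w^e$ is a type of $w^{e+1}$. Hence \eqref{eq:invariant} holds again.

\medskip
The anchors of agent $i$ are $S_i^0$, delivered during the opening, and $Q_i^e$, delivered during phase $e$. The other goods of each opening round are allocated by RR. The regular goods of phase $e$ are $s^e$. For $-1\le e<E$ define
\[
a_i^e=\max\{v_i(g):g\in w^{e+1}\}.
\]
This number is nondecreasing in $e$, and it bounds $i$'s value for every type in $u^e$ or $s^e$.

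Let $G^*$ be the set of types that occur in some $S_i^e$. A type that occurs in $S^{e+1}$ also occurs in $P^e$, so all types of $G^*$ occur in $S^0$. At most $n$ of them are in $w^0$, and each of the others has $H$ copies in $S^0$. Hence
\begin{equation}\label{eq:gstar}
|G^*|\le n+(2K+2)n/H\le3Hn.
\end{equation}

\begin{lemma}\label{lem:seed}
For $0\le e<E$ there is a currency with rates $\sigma^e$ such that $Ha_i^{e-1}\le\sigma_i^e\le Ha_i^e$, the basket of $i$ is at most $B_i^e/16$, and every type in $u^e-\sum_iB_i^e$ has price at most $1/H$.
\end{lemma}
\begin{proof}
The bundles $B_i^e$ solve a transportation problem. By duality there are numbers $\alpha_i$ and $\lambda_g\ge0$ with $\ln v_i(g)\le\alpha_i+\lambda_g$, where equality holds for $g\in B_i^e$, and $\lambda_g=0$ for $g\in u^e-\sum_iB_i^e$. Put $\sigma_i^e=H\exp(\alpha_i)$. The types with $\lambda_g=0$ have price at most $1/H$. They include the types of $w^e$, so $\sigma_i^e\ge Ha_i^{e-1}$. Each type in $B_i^e$ is tight for $i$ and has price at least $1/H$, so $\sigma_i^e\le Ha_i^e$. Finally, $B_i^e$ has price at least $16$, and we scale it down to price $1$.
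\end{proof}

\subsection{The Ledger}
\begin{lemma}\label{lem:ledger}
For $0\le e<E$ there are currencies $L_e=(R^e,x^e)$, with prices $p^e$ and $z^e=\sum_ix_i^e$, that satisfy the following, where $R^{-1}=0$.
\begin{enumerate}
\item[(a)] $z^e$ is supported on $G^*$, and $16z^e\le u^e$.
\item[(b)] $\max\{2R_i^{e-1},Ha_i^{e-1}\}\le R_i^e\le\max\{4R_i^{e-1},2Ha_i^e\}$, and $R_i^e\le\tau_ea_i^e$.
\item[(c)] $\tau_ep^e(g)\le1$ for every $g\notin G^*$.
\item[(d)] $\sum_{g\in G^*}s^e(g)\min\{1,p^e(g)\}=O(Hn)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $e$. Put $\bar R_i=\max\{2R_i^{e-1},\sigma_i^e\}$. Let $\bar x_i$ be $2x_i^{e-1}$ if the first term attains the maximum, and the basket from Lemma~\ref{lem:seed} otherwise. A type stays tight for an agent when only the rates of others rise. So $(\bar R,\bar x)$ is a currency; let $\bar p$ be its prices. With $u^{-1}=0$, we have $16\sum_i\bar x_i\le2u^{e-1}+\sum_iB_i^e\le w^e+\sum_iF_i^e=u^e$.

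Next we raise the rates as far as the supply permits, up to $\hat R_i=\min\{2\bar R_i,\tau_ea_i^e\}$. By induction and Lemma~\ref{lem:seed}, $\hat R_i\ge\bar R_i$. We use the dual of the Eisenberg--Gale program \citep[see][]{cole2017}, restricted to a box. Let $\beta$ minimize
\begin{equation}\label{eq:program}
\frac1{16}\sum_{g\in G^*}u^e(g)\max_i\beta_iv_i(g)-\sum_i\ln\beta_i
\qquad\text{subject to }1/\hat R_i\le\beta_i\le1/\bar R_i\ \text{ for all }i,
\end{equation}
and set $R_i^e=1/\beta_i$. This gives (b). It also gives $R^e\ge2^e\sigma^0$, which implies (c), since every $g\notin G^*$ has price at most $1/H$ under $\sigma^0$.

By the subgradient optimality condition, the supply $u^e/16$ on $G^*$ has a fractional partition $y_1,\dots,y_n$ such that the types in $y_i$ are tight for $i$ under $R^e$, and
\[
p^e(y_i)\ge1\ \text{ if }R_i^e>\bar R_i,\qquad p^e(y_i)\le1\ \text{ if }R_i^e<\hat R_i .
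\]
If $R_i^e>\bar R_i$, let $x_i^e$ be $y_i$ scaled down to price $1$. Otherwise let $x_i^e=\bar x_i$. In the second case the types of $\bar x_i$ keep their prices and stay tight for $i$. They are not tight for any agent whose rate has risen. The two groups of agents therefore use disjoint types, and (a) follows.

It remains to prove (d). Let $\Phi_e=\sum_{g\in G^*}u^e(g)\min\{1,p^e(g)\}$. The bundles $16y_i$ with $R_i^e<\hat R_i$ contribute at most $16n$ to this sum. If $g\in y_i$ and $R_i^e=\hat R_i$, then $p^e(g)=v_i(g)/\hat R_i\le\max\{\bar p(g)/2,1/\tau_e\}$. Hence
\[
\Phi_e\le16n+|G^*|+\sum_{g\in G^*}u^e(g)\min\{1,\bar p(g)/2\}.
\]
Split $u^e$ into $\sum_iB_i^e$, $\sum_i(F_i^e-B_i^e)$ and $w^e$. The first part contributes at most $16Hn$ to the last sum. On the other two parts $\bar p\le1/H$ by Lemma~\ref{lem:seed}. So the second part contributes at most $Kn/H=Hn$, and for $e=0$ the third contributes at most $|G^*|$. For $e\ge1$, every $g\in w^e$ has
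\[
\bar p(g)\le\min\{p^{e-1}(g)/2,\,1/H\}\le\tfrac12\min\{1,p^{e-1}(g)\}.
\]
Since $w^e$ exceeds $2u^{e-1}$ by at most $n$ copies, the third part contributes at most $\Phi_{e-1}/2+n$. By \eqref{eq:gstar}, $\Phi_0=O(Hn)$ and $\Phi_e\le\Phi_{e-1}/2+O(Hn)$, so $\Phi_e=O(Hn)$. Finally, $s^e$ exceeds $u^e$ by at most $n$ copies.
\end{proof}

\subsection{Allocating the Regular Goods}
Phase $e$ issues two currencies: the ledger $L_e$, and a \emph{rebate} currency $D_e$ that distributes the unspent part of the ledger's reserve. Put $\C_e=\{L_e,D_e\}$ and $\C_{-1}=\emptyset$. In phase $e$, agent $j$ places an \emph{order} $o_j^c\ge0$ in each currency $c\in\C_{e-1}\cup\C_e$, which stands for the fractional bundle $o_j^cx_j^c$. Whatever she is still owed in $c\in\C_e$ at the end of the phase is her \emph{credit} $\gamma_j^c$. We round orders with the vertex argument of \citet{lenstra1990}.

\begin{lemma}\label{lem:round}
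Consider at most $4n$ orders with baskets supported on $G^*$, and let $d=\sum_{j,c}o_j^cx_j^c$. There are integral bundles $Y_j^c$, containing only types of $x_j^c$, with the following properties.
\begin{enumerate}
\item[(a)] The shortfall $\eta_j^c=o_j^c-p^c(Y_j^c)$ satisfies $0\le\rho_j^c\eta_j^c\le\max_{g\in x_j^c}v_j(g)$.
\item[(b)] The vector $\lceil d\rceil-\sum_{j,c}Y_j^c$ is nonnegative and has $O(Hn)$ copies.
\item[(c)] Each type can be given at most one order as its leader, so that every order leads all but at most one of the types in its bundle.
\end{enumerate}
\end{lemma}
\begin{proof}
Take one nonnegative variable for each order and each type in its basket. Impose one equation per type of $G^*$, stating that its total is $d(g)$, and one per order, stating that its price is $o_j^c$. This polytope is nonempty and bounded. At a vertex, the columns of the positive variables are linearly independent, so any $q$ of them occur in at least $q$ equations. By Hall's theorem, we can match the positive variables to distinct equations in which they occur. If a variable is matched to its type, make its order the leader of that type. This gives (c).

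Round all variables down. Then, for each order, round up the variables of the types it leads one at a time, stopping before its price would exceed $o_j^c$. If the process stops early, the shortfall is less than the price of one copy. Otherwise at most one variable of the order is still rounded down, and the same bound holds. The types in the basket are tight, so (a) follows. At most one variable per type is rounded up, so the total of type $g$ is at most $\lceil d(g)\rceil$. There are at most $|G^*|+4n$ positive variables, so at most $2|G^*|+4n$ copies of $\lceil d\rceil$ are left.
\end{proof}

A \emph{lot} is a set of copies of one type. In phase $e$, the procedure \textsc{Subsidy} applies Theorem~\ref{thm:subsidy} to a family of lots, where agent $i$ values lot $\Lambda$ at $\min\{1,v_i(\Lambda)/R_i^e\}$. Buying $b$ units of an old currency costs
\[
\psi(b)=\tfrac12\max\{b,0\}^2
\]
units of the ledger. Algorithm~\ref{alg:phase} determines who receives the regular goods of a phase.

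\begin{algorithm}[ht]
\caption{Allocates the regular goods of phase $e$}
\label{alg:phase}
\textbf{Input}: The supply $s^e$, the ledger $L_e$, and the currencies $c\in\C_{e-1}$ with credits $\gamma_j^c$\\
\textbf{Output}: An allocation of $s^e$, the currency $D_e$, and credits in $L_e$ and $D_e$
\begin{algorithmic}[1]
\State For $c\in\C_{e-1}$ and $j\in N$: $b_j^c\gets\rho_j^c/R_j^e$ and $o_j^c\gets\gamma_j^c+b_j^c$
\State $d\gets6z^e+\sum_{c\in\C_{e-1}}\sum_jo_j^cx_j^c$
\State For $g\notin G^*$: make the $\tau_e$ copies of $g$ one \emph{full} lot
\State For $g\in G^*$: cut $s^e(g)-\lceil d(g)\rceil$ copies into \emph{partial} lots of size $\max\{1,\lfloor1/p^e(g)\rfloor\}$, the last possibly smaller
\State Run \textsc{Subsidy} on the full lots and, separately, on the partial lots; let $Z_j$ be all goods that $j$ gets and $\pi_j$ the sum of her two subsidies
\State For $j\in N$: $o_j^{L_e}\gets1+\pi_j-\sum_{c\in\C_{e-1}}\psi(b_j^c)$, rounded down to a multiple of $1/\tau_e$
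\State $D_e\gets$ a currency whose baskets sum to $z^e-\frac16\sum_jo_j^{L_e}x_j^e$; for $j\in N$: $o_j^{D_e}\gets6$
\State Round all orders by Lemma~\ref{lem:round}, obtaining bundles $Y_j^c$ and shortfalls $\eta_j^c$
\State Make each copy of $\lceil d\rceil-\sum_{j,c}Y_j^c$ a \emph{scrap} lot; run \textsc{Subsidy} on these, obtaining $Z_j'$ and $\pi_j'$
\State For $c\in\C_{e-1}$ and $j\in N$: $\tilde b_j^c\gets b_j^c-\eta_j^c$
\State For $j\in N$: $\gamma_j^{L_e}\gets1+\pi_j+\pi_j'-\sum_{c\in\C_{e-1}}\psi(\tilde b_j^c)-p^e(Y_j^{L_e})$ and $\gamma_j^{D_e}\gets\eta_j^{D_e}$
\State Give agent $j$ the bundle $Z_j+Z_j'+\sum_cY_j^c$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:feasible}
Algorithm~\ref{alg:phase} is well defined and allocates exactly $s^e$. All orders lie in $[0,7]$ and all credits in $[0,6]$. Each $c\in\C_e$ has $R^e/2\le\rho^c\le R^e$ and $\sum_jx_j^c\le z^e$. Each agent gets $O(H)$ partial and scrap lots. Finally,
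\begin{equation}\label{eq:credit}
0\le\gamma_j^{L_e}-\pi_j'\le\frac1{\tau_e}+\eta_j^{L_e}+\sum_{c\in\C_{e-1}}b_j^c\eta_j^c .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $e$. Since $R^e\ge2R^{e-1}$, we have $0<b_j^c\le1/2$, so the orders in old currencies lie in $[0,7]$. Lemma~\ref{lem:ledger}(a) and $2u^{e-1}\le u^e$ give $d\le\frac6{16}u^e+\frac{14}{16}u^{e-1}\le u^e$. Thus $\lceil d\rceil\le s^e$.

As $\pi_j\in[0,2]$ and $\psi(b_j^c)\le1/8$, the ledger orders lie in $[0,3]$. Hence the supply of $D_e$ lies between $z^e/2$ and $z^e$, and Lemma~\ref{lem:monotone} gives the bounds on its rates. The fractional bundles of all orders sum to $d$, so Lemma~\ref{lem:round} applies and every copy is allocated.

Inequality \eqref{eq:credit} follows from the definitions and from $0\le\psi(b)-\psi(b-\eta)\le b\eta$ for $b,\eta\ge0$. Also $\gamma_j^{L_e}\le4$ and $0\le\gamma_j^{D_e}\le6$. A type $g\in G^*$ yields at most $1+2s^e(g)\min\{1,p^e(g)\}$ partial lots. By \eqref{eq:gstar}, Lemma~\ref{lem:ledger}(d) and Lemma~\ref{lem:round}(b), there are $O(Hn)$ partial and scrap lots. Theorem~\ref{thm:subsidy} spreads them evenly.
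\end{proof}

All baskets used in phase $e$ contain only types of $u^e$. So Lemma~\ref{lem:round}(a) gives
\begin{equation}\label{eq:shortfall}
\rho_j^c\eta_j^c\le a_j^e\qquad\text{for all }j\in N\text{ and }c\in\C_{e-1}\cup\C_e.
\end{equation}
For the bundles of phase $e$, define
\[
V_{ij}^e=v_i(Z_j)+v_i(Z_j')+\sum_{c\in\C_{e-1}\cup\C_e}\rho_i^c\,p^c(Y_j^c).
\]
This is an upper bound on $i$'s value for $j$'s regular goods of phase $e$, and it is exact when $i=j$. The next lemma shows that the errors of different phases do not accumulate.

\begin{lemma}\label{lem:account}
For all $i,j\in N$ and $0\le e<E$, we have $\sum_{f=0}^e(V_{ij}^f-V_{ii}^f)\le O(H)\,a_i^e$.
\end{lemma}
\begin{proof}
Write $a=a_i^e$. Let $\Gamma_{ij}^f=\sum_{c\in\C_f}\rho_i^c\gamma_j^c$, so that $\Gamma_{ij}^{-1}=0$. In phase $f$, each old currency $c$ has $p^c(Y_j^c)=\gamma_j^c+\tilde b_j^c$. With the definition of the new credits, this gives
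\begin{align}
V_{ij}^f+\Gamma_{ij}^f-\Gamma_{ij}^{f-1}
={}&R_i^f+6\rho_i^{D_f}+\bigl[v_i(Z_j)+R_i^f\pi_j\bigr]+\bigl[v_i(Z_j')+R_i^f\pi_j'\bigr]\notag\\
&+\sum_{c\in\C_{f-1}}\bigl[\rho_i^c\,\tilde b_j^c-R_i^f\psi(\tilde b_j^c)\bigr],\label{eq:identity}
\end{align}
where all quantities on the right belong to phase $f$. Subtract the same identity with $i$ in place of $j$, and sum over $f\le e$. The first two terms on the right cancel, and the credits telescope. It remains to bound the differences of the brackets and the term $\Gamma_{ii}^e-\Gamma_{ij}^e$.

\medskip\noindent\textbf{Lots.}
Full lots, and all lots with more than one copy, have ledger price at most $1$. So the cap in \textsc{Subsidy} affects agent $i$ only on single-copy partial and scrap lots, and only if $a_i^f>R_i^f$. By Theorem~\ref{thm:subsidy}, the difference in each of the first two brackets is at most $0$ if $a_i^f\le R_i^f$, and at most $O(H)a_i^f$ otherwise. In the latter case $a_i^f>Ha_i^{f-1}$ by Lemma~\ref{lem:ledger}(b). The numbers $a_i^f$ of these phases therefore sum to at most $2a$, and the total contribution is at most $O(H)a$. We use this bound for all these brackets except the scrap bracket of phase $e$.

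\medskip\noindent\textbf{Outstanding credits.}
By \eqref{eq:credit}, $\Gamma_{ij}^e\ge R_i^e\pi_j'$. By \eqref{eq:credit}, \eqref{eq:shortfall}, $R_i^eb_i^c=\rho_i^c$ and $R_i^e\le\tau_ea$, we have $\Gamma_{ii}^e\le R_i^e\pi_i'+5a$. Hence $\Gamma_{ii}^e-\Gamma_{ij}^e$, together with the difference in the scrap bracket of phase $e$, is at most $v_i(Z_j')+5a=O(H)a$.

\medskip\noindent\textbf{Conversions.}
Fix $1\le f\le e$ and $c\in\C_{f-1}$. The function $h(b)=\rho_i^cb-R_i^f\psi(b)$ attains its maximum at $b_i^c$. With $\eta=\eta_i^c$, the difference in the last bracket is therefore
\[
h(\tilde b_j^c)-h(\tilde b_i^c)\le h(b_i^c)-h(b_i^c-\eta)\le\min\{\rho_i^c\eta,\ R_i^f\eta^2/2\},
\]
because $\psi$ is nondecreasing and $\psi'$ is $1$-Lipschitz. If $R_i^{f-1}\le Ha$, we use the first bound, which is at most $7R_i^{f-1}$. If $R_i^{f-1}>Ha$, then $R_i^f\le4R_i^{f-1}$ by Lemma~\ref{lem:ledger}(b), and $\eta\le2a/R_i^{f-1}$ by \eqref{eq:shortfall} and Lemma~\ref{lem:feasible}. The second bound is then at most $8a^2/R_i^{f-1}$. The rates at least double in every phase, so both kinds of terms are bounded by geometric series. Their sums are $O(H)a$ and $O(a)$, respectively.
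\end{proof}

\subsection{Assigning the Goods to Rounds}
We know who receives the $\tau_e$ copies of each type in phase $e$. We must still decide who receives the copy that arrives in each round.

\begin{lemma}\label{lem:timing}
The copies of phase $e$ can be assigned to its rounds, one copy of each type per round, with the following property. If $X_j$ denotes the regular goods that $j$ gets in the first $\theta\tau_e$ rounds of the phase, then for all $i,j$,
\[
v_i(X_j)\le\theta V_{ij}^e+O(H)a_i^e,\qquad v_i(X_i)\ge\theta V_{ii}^e-O(H)a_i^e .
\]
\end{lemma}
\begin{proof}
A full lot is delivered at one copy per round, which causes no error. To the copies of the types in $G^*$ we first assign times in $(0,1]$.

Consider an order $(j,c)$ and the copies in $Y_j^c$ of the types it leads. Let $W\le7$ be their total price and $q$ the largest price among them. Make each of these types a stream, weighted by its price. Group the streams by the ranges $(2^{-\ell-1}q,2^{-\ell}q]$ for $\ell\ge0$, and apply Lemma~\ref{lem:edf} to each group. The led copies with time at most $\theta$ then have total price in $[\theta W-2q,\theta W]$.

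Next consider a type $g\in G^*$ and its copies that do not go to its leader. Make one stream for each lot, each order and each anchor copy among them, and apply Lemma~\ref{lem:edf} with equal weights. Counting the leader's stream too, the number of copies of $g$ with time at most $\theta$ is within $4$ of $\theta\tau_e$. Sort the copies of $g$ by time, and assign the $\ell$-th to round $\ell$ of the phase. Its time is within $4/\tau_e$ of $\ell/\tau_e$. Hence the copies delivered in the first $\theta\tau_e$ rounds include all those with time at most $\theta-4/\tau_e$, and none with time above $\theta+4/\tau_e$.

A stream has at most $\tau_e$ copies, so the number delivered is within $7$ of a $\theta$ fraction. Each agent has $O(H)$ partial and scrap lots, and each of her orders has at most one type that it does not lead. These streams cause an error of $O(H)a_i^e$ in $i$'s valuation.

The delivered led copies of an order $(j,c)$ have price between $\theta W-2q-28/\tau_e$ and $\theta W+28/\tau_e$. Since $\rho_i^c\le R_i^e\le\tau_ea_i^e$, they are worth at most $\theta\rho_i^cW+28a_i^e$ to agent $i$. If $j=i$, they are tight for $i$ and $\rho_i^cq\le a_i^e$, so they are worth at least $\theta\rho_i^cW-30a_i^e$. Each agent has at most four orders, and the lemma follows.
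\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove correctness with $k=3K+H+2$. Fix a round and an agent $j$. Remove from $j$'s bundle her first RR pick of each opening round. These are at most $H$ goods, and afterwards nobody envies $j$ over the RR goods. If the round lies in the opening, we also remove her at most $2K+2$ anchors, and we are done.

Suppose that the round completes a $\theta$ fraction of phase $e$, and fix an agent $i$. Let $\Delta^e=\sum_{f\le e}(V_{ij}^f-V_{ii}^f)$, with $\Delta^{-1}=0$. By Lemmas~\ref{lem:account} and~\ref{lem:timing}, the envy of $i$ towards $j$ over all regular goods delivered so far is at most
\[
(1-\theta)\Delta^{e-1}+\theta\Delta^e+O(H)a_i^e\le C_0Ha_i^e,
\]
where $C_0$ is an absolute constant that does not depend on $H$. We choose $H\ge C_0$.

Since $S_i^f+Q_i^f=S_i^{f+1}+F_i^f$ for every $f$, the anchors held by any agent $i$ during phase $e$ lie between
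\[
P_i^e+\sum_{f=0}^eF_i^f\qquad\text{and}\qquad S_i^{e+1}+\sum_{f=0}^eF_i^f .
\]
Remove all anchors of $j$ except $\sum_{f<e}F_j^f$. These are at most $3K+2$ goods, and they do not depend on $i$. For $f<e$, the types of $F_j^f$ are in $w^{f+1}$, so \eqref{eq:invariant} gives $v_i(F_j^f)\le Ka_i^f\le v_i(F_i^{f+1})$. Thus $F_i^1,\dots,F_i^e$ cover the remaining anchors of $j$. Again by \eqref{eq:invariant}, $v_i(P_i^e)\ge H^2a_i^e\ge C_0Ha_i^e$, which covers the envy over the regular goods. So $i$ does not envy what is left of $j$'s bundle.

We turn to the running time. There are $O(\log T)$ phases. The transportation problem of Section~\ref{sec:anchors} is solved exactly by the Hungarian method, with products in place of sums of logarithms. For a basic dual solution, each $\sigma_i^e/H$ is a product of $O(n+m)$ values and inverse values.

Next consider the optimum of \eqref{eq:program}, and join each agent to her tight types $g\in G^*$ with $u^e(g)>0$. Within a component of this graph, the ratio of two rates is a product of at most $2n$ values and inverse values. Either some rate of the component is at an end of its interval, or the supply $u^e/16$ of the component has price equal to its number of agents. In both cases the rates are rational, and their encoding length grows by at most an additive polynomial per phase. The objective is strongly convex on the box, with parameter $\min_i\bar R_i^2$. So the ellipsoid method and continued fractions find $R^e$ exactly in polynomial time \citep{gls1988}. Baskets satisfying Lemma~\ref{lem:ledger}(a) are then found by linear programming.

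The ledger orders are multiples of $1/\tau_e$, so the supply of $D_e$, and hence $D_e$ itself, has polynomial encoding length. The same holds for the subsidies, the prices of the integral bundles and the rebate credits. The denominator of an agent's ledger credit is squared once per phase and multiplied by numbers of polynomial length. Its length is thus at most $2^E\le T$ times a polynomial. The remaining steps are applications of Theorem~\ref{thm:subsidy}, linear programs, and elementary operations on at most $mT$ copies.
\end{proof}

\section{Temporal Fair Division with Scheduling}
The construction above makes heavy use of numerical values. Call a rule \emph{ordinal} if the valuations affect its output only through each agent's ranking of the types, as with RR. We show that a deterministic ordinal rule cannot match Theorem~\ref{thm:main} unless its buffer is linear in $n$. A connection between ordinal envy and geometric discrepancy was used earlier by \citet{jiang2019}.

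\begin{theorem}\label{thm:ordinal}
There is an absolute constant $c>0$ with the following property. Let $n\ge4r$. If a deterministic ordinal rule with buffer $r$ returns a TEF$k$ allocation for every identical days instance with $n$ additive agents, then $k\ge c\log(n/r)-2$.
\end{theorem}
\begin{proof}
We use the theorem of \citet{schmidt1972}: there is $c_0>0$ such that, for any $M\ge2$ points in the unit square, some box $[0,\alpha]\times[0,\beta]$ contains a number of points that differs from $M\alpha\beta$ by at least $c_0\log M$.

Take $m=\lfloor n/r\rfloor\ge4$ and $T=n$, and let all agents rank the types as $g_1\succ\dots\succ g_m$. Let $N_i(x,t)$ count the copies of $g_1,\dots,g_x$ that the rule gives to $i$ by round $t$. Valuations consistent with the ranking come arbitrarily close to the one with value $1$ on these $x$ types and $0$ elsewhere. Hence $|N_i(x,t)-N_j(x,t)|\le k$ for all $i,j$. Between $t-r$ and $t$ copies of each type are allocated by round $t$, and $xr\le n$. Averaging over the agents gives
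\[
|N_1(x,t)-xt/n|\le k+1 .
\]
Place a point at $(\ell/m,t/n)$ for each copy of $g_\ell$ that agent $1$ gets in round $t\le n$. The number $M$ of points satisfies $|M-m|\le k+1$. The box $[0,\alpha]\times[0,\beta]$ contains $N_1(\lfloor\alpha m\rfloor,\lfloor\beta n\rfloor)$ points. This is within $k+3$ of $m\alpha\beta$, and thus within $2k+4$ of $M\alpha\beta$. So either $k+1>m/2$, or $M\ge m/2$ and $2k+4\ge c_0\log(m/2)$. Both cases give the claim for a small enough $c$.
\end{proof}

\section{Discussion}
Under identical days with additive valuations, envy can be held to a constant number of goods after every round, with no delay and for any number of agents. The horizon need not be finite. A prefix of a TEF$k$ allocation is TEF$k$, so K\H{o}nig's lemma yields one infinite sequence of daily allocations with the same guarantee. Deterministic ordinal rules, in contrast, need a buffer linear in $n$ to achieve any constant.

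The main remaining question is the smallest valid $k$. Our proof does not decide whether TEF1 is always attainable under identical days without scheduling. It also does not give each agent exactly one good per round, as the house allocation setting requires. Finally, it relies on the goods of one phase returning in the next, so a constant bound for arbitrary arrivals would need another way to repay credits.

\end{document}
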